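# Approximation limits for continuous stop location on a fixed network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the number of stops covering a set of demand points can be minimized when the transportation network is fixed and each demand point has its own norm or gauge. On a single edge this problem is solved by linear programming. We show that on *every* network with rational coordinates the linear relaxation can be off by a factor arbitrarily close to $\sigma$, the largest number of edges crossed by a line. A reduction from Unique Games shows that it is hard to approximate within any smaller factor. Both statements hold even if all unit balls are ellipses, or linear images of any one prescribed convex body. The factor $\sigma$ is exact for stars and for networks whose straight tracks have a common transversal. For linear images of the rectangular norm it is correct up to a factor of two on every network. For arbitrary gauges we determine the best factor up to a constant on all networks of bounded degree.

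## 1 Introduction

A company planning new stops can rarely move its tracks. It is therefore natural to regard the network as fixed and to ask how its shape affects the difficulty of serving a given demand. In the *continuous stop location problem* (CSLP) of Schöbel, Hamacher, Liebers and Wagner [SHLW02], stops may be opened anywhere on the edges of a plane network, and every demand point measures distances by its own norm or gauge. These authors prove NP-hardness when the network is part of the input. They also show that the set covering relaxation is exact on a single edge, and on instances which decompose into single edges. We ask how much of this positive result survives on other fixed networks.

For the Euclidean distance a good deal survives. Two lines meeting at a sufficiently large angle can be handled in polynomial time [MMW04], and the local search of [MR10] gives an approximation scheme for the number of stops on any network. Covering matrices which almost have the consecutive ones property are treated in [RS04, MSW05]. For individual gauges one can always round the relaxation separately on each line, as in [GIK02]. This loses a factor $\ell$ on a network contained in $\ell$ lines.

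The closest lower bounds concern *separated $d$-intervals*, which consist of one interval on each of $d$ abstract tracks. The integrality gap for hitting them is $d$ [BGMS12]. Elbassioni, Gajjala and Ray [EGR26] recently proved hardness within $d-\varepsilon$, even for intervals of equal length. These results carry over to (CSLP) if $d$ edges bound an empty convex polygon, since intervals on such edges can be prescribed independently. In a rectangular street grid, however large, this yields only $d=4$. Among parallel edges, the intervals which a convex set cuts from the two outer ones constrain all the others, and one might hope to exploit this.

We show that this hope fails. Let $\sigma$ be the largest number of edges crossed by a line.

- On every network, the integrality gap is at least $\sigma$, and approximation within $\sigma-\varepsilon$ is hard. It suffices that the unit balls are linear images of one arbitrarily prescribed body.
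- The bound is attained on stars and whenever $\sigma=\ell$. For example, take $a$ vertical and $b$ horizontal tracks running across a rectangular city. Then the factor $a+b$ of line-by-line rounding is optimal, even for ellipses.
- On every network, the best factor lies between $\sigma$ and $2\sigma$ for linear images of the rectangular norm. It equals $\sigma$ for demand regions which are strips.

The integrality gaps are unconditional. The hardness statements use the Unique Games theorem of the preprint [Ope26]; without it they hold under the Unique Games Conjecture.

Section 2 fixes the notation. Section 3 builds an abstract gap example in which each request uses the *same* interval on all tracks, and Section 4 turns it into a hard problem. Section 5 contains the main step, which arranges the requests so that they can be placed along straight lines. Sections 6 and 7 derive the lower and upper bounds, and Section 8 treats demand regions.

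## 2 Stop location on a fixed network

Let $G=(V,E)$ be a connected plane graph with straight edges and rational nodes, and let $T$ be the union of its edges. We assume that $T$ is not contained in a line. The network is fixed, and all constants may depend on it.

An instance consists of a radius $r$ and a finite set $\mathcal P$ of demand points, each with a gauge $\gamma_p$. The unit ball $B_p$ of $\gamma_p$ is a compact convex set with the origin in its interior. A stop $s\in T$ covers $p$ if it lies in the *covering set* $B_p^r=p+rB_p$. We consider feasible instances only.

Let $\mathrm{opt}$ be the least number of stops covering $\mathcal P$. Let $\mathrm{lp}$ be the least total mass of a finitely supported measure on $T$ which gives mass at least one to every covering set. Both values are attained on the finite candidate set of [SHLW02, Section 3]. For algorithmic upper bounds we assume that the endpoints of the intervals $B_p^r\cap e$ can be computed and compared in polynomial time, as is the case for rational polygons and ellipses.

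**Definition 1** *We use the following parameters of the network.*

- *$\sigma$ is the largest number of edges met by a line containing no node.*
- *$\varphi$ is the largest number of sides lying in $T$ of a convex polygon whose interior avoids $T$.*
- *$\ell$ is the least number of lines covering $T$, and $\Delta$ is the maximum degree.*

Note that $2\le\sigma\le\ell$. For a gauge $\gamma$, let $\mathcal G(\gamma)$ be the class of gauges $x\mapsto\gamma(Mx)$, where $M$ is an invertible rational matrix. If $\gamma$ is the Euclidean norm, their unit balls are ellipses.

**Definition 2** *For a class of instances on $T$, the* integrality gap *is the infimum of all $g$ such that $\mathrm{opt}\le g\cdot\mathrm{lp}+O(1)$ on this class. The* approximation threshold *is the infimum of the ratios achieved by polynomial algorithms.*

## 3 An example with identical intervals

In Sections 3 to 5 we fix an integer $m\ge2$ and a rational $\varepsilon\in(0,1)$. We write $[Q]=\{1,\dots,Q\}$, and $\mathcal J$ denotes the set of nonempty intervals of $[Q]$. In the next definition one should think of $m$ tracks, each containing one copy of $[Q]$ for every element of $A$.

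**Definition 3** *A* system *$\Sigma$ consists of an integer $Q$, a finite set $A$ with a positive rational probability distribution $\mu$, and a function $k:A^m\times\mathcal J\to\mathbb Q_{\ge0}$. The pairs $(a,J)$ with $k(a,J)>0$ are its* requests.

*A* plan *$S$ consists of maps $S_1,\dots,S_m:A\to2^{[Q]}$. It* misses *$(a,J)$ if $S_i(a_i)\cap J=\emptyset$ for all $i$. It is* feasible *if it misses no request. With $a\sim\mu^m$, put*
$$\mathrm{cost}(S)=\frac1m\sum_i\mathbb E\,|S_i(a_i)|,\qquad \mathrm{pen}(S)=\mathbb E\sum_Jk(a,J)\,\mathbf 1[S\text{ misses }(a,J)].$$

Let $\mathrm{opt}(\Sigma)$ be the least cost of a feasible plan. Its fractional version $\mathrm{lp}(\Sigma)$ replaces each $S_i(a_i)$ by a measure on $[Q]$, and demands that for each request the $m$ masses of $J$ sum to at least one. We also need
$$\mathrm{val}(\Sigma)=\min_S\big(\mathrm{cost}(S)+\mathrm{pen}(S)\big)\le\mathrm{opt}(\Sigma)\le Q.$$
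The *load* of $\Sigma$ is the maximum of $\mathbb E[\sum_Jk(a,J)\mid a_i=c]$ over $i\in[m]$ and $c\in A$.

The example rests on a Ramsey-type statement. For sets of integers, $X<Y$ means $\max X<\min Y$.

**Lemma 1** *Let $n,c\ge2$ and $0<\eta<1$. There are $Q$ and a rational distribution on tuples $X_1<\dots<X_n$ of nonempty subsets of $[Q]$ with the following property. For every colouring of the pairs of $[Q]$ with $c$ colours, with probability at least $1-\eta$ there is one colour which occurs between $X_s$ and $X_{s'}$ for all $s<s'$.*

Proof: By the minimax theorem it suffices to find $Q$ such that, for every *random* colouring, some fixed tuple succeeds with probability at least $1-\eta$.

For $X<Y$ let $C(X,Y)$ be the set of colours between $X$ and $Y$. Put $\theta=\eta/n^3$ and $H=\lceil c/\theta\rceil$. The number
$$f(X,Y)=\lfloor\mathbb E|C(X,Y)|/\theta\rfloor\in[H]$$
is monotone under inclusion.

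For $j=0,\dots,H$, apply Ramsey's theorem to subsets of size $2n^j$, coloured by the value of $f$ on their lower and upper halves. If $Q$ is large in terms of $n$ and $H$, we obtain $Z\subseteq[Q]$ of size $3n^H$ such that $f(X,Y)$ has a single value $f_j$ for all $X<Y$ in $Z$ with $|X|=|Y|=n^j$. Since $1\le f_0\le\dots\le f_H\le H$, some $j<H$ has $f_j=f_{j+1}$.

Take $3n$ consecutive blocks of size $n^j$ in $Z$, and let $X_1,\dots,X_n$ be the middle ones. For $1\le t<n$, let $L_t$ be the union of the $n$ blocks ending with $X_t$, and let $R_t$ be the union of the next $n$ blocks. If $s\le t<s'$, then
$$C(X_s,X_{s'})\subseteq C(L_t,R_t),$$
and the expected sizes differ by less than $\theta$. So the inclusion is strict with probability less than $\theta$. With probability at least $1-\eta$, all these inclusions are equalities. In that case $C(X_s,X_{s'})=C(L_s,R_s)=C(X_1,X_n)\ne\emptyset$ for all $s<s'$.

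QED

**Lemma 2** *There are an integer $L\ge1$ and a system $\Sigma_0$ with*
$$\mathrm{lp}(\Sigma_0)\le L\quad\text{and}\quad\mathrm{val}(\Sigma_0)=\mathrm{opt}(\Sigma_0)\ge(m-\varepsilon)L.$$

Proof: Let $h\ge m^2$ and $L$ be large integers, and let $\eta$ be small. Apply Lemma 1 with $n=2Lh+2$ and $c=(Lh+2)^m$. Let $\mu$ be the resulting distribution and $A$ its support.

For $b=(X_1,\dots,X_n)\in A$, call $\min X_{2j+1}$ the $j$-th *mark* of $b$, for $j=1,\dots,Lh$. Let $n_b(J)$ be the number of marks of $b$ in $J$. The requests are the pairs $(a,J)$ with
$$\sum_i n_{a_i}(J)\ge h.\tag{1}$$
On requests we take $k$ so large that $\mathrm{val}=\mathrm{opt}$. Placing mass $1/h$ on each mark shows $\mathrm{lp}\le L$.

Now let $S$ be feasible. Let $d_i(J)\in\{0,\dots,Lh+1\}$ be the least $d\geq 0$ such that $S_i(b)$ meets $J$ whenever $n_b(J)\ge d$. If all $d_i(J)$ are positive, there are $a_1,\dots,a_m$ with $n_{a_i}(J)=d_i(J)-1$ such that $S$ misses $(a,J)$. Hence, by (1),
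$$\text{some }d_i(J)=0,\quad\text{or}\quad\sum_id_i(J)<h+m.\tag{2}$$

Colour a pair $x<y$ by the vector $(d_i(J))_i$, where $J=\{x+1,\dots,y\}$. With probability at least $1-\eta$, a random $b\in A$ has one colour $(d_1,\dots,d_m)$ between any two of its blocks. Fix such a $b$.

For $0\le j<j'\le Lh$, choose a pair of this colour between $X_{2j+2}$ and $X_{2j'+1}$. Its interval $J_{j,j'}$ contains exactly $j'-j$ marks of $b$. Moreover, $J_{j,j'}$ lies entirely to the left of $J_{j',j''}$. So if $d_i\ge1$, the set $S_i(b)$ meets the disjoint intervals $J_{0,d_i},J_{d_i,2d_i},\dots$, and
$$|S_i(b)|\ge Lh/d_i-1.$$
If $d_i=0$, it meets every $J_{j,j+1}$, and $|S_i(b)|\ge Lh$.

Using (2), the inequality between the arithmetic and harmonic means, and $h\ge m^2$, we get in both cases
$$\frac1m\sum_i|S_i(b)|\ge\frac{mLh}{h+m}-1.$$
The cost of $S$ is at least $1-\eta$ times this number, which is at least $(m-\varepsilon)L$ for suitable $h,L,\eta$.

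QED

## 4 From the example to a hard problem

This section follows the method of [KMTV11], with the shifted rounding and the absorbing symbol used in [EGR26]. We give the proof because we need a lower bound on $\mathrm{val}$ at bounded load, which is stronger than a lower bound on $\mathrm{opt}$. Two known results are used.

A *unique game* is a bipartite multigraph on $U\cup W$ without isolated vertices, with a permutation $\pi_f$ of $[R]$ for each edge $f=(u,w)$. A labelling $\Lambda:U\cup W\to[R]$ satisfies $f$ if $\pi_f(\Lambda(u))=\Lambda(w)$.

**(UG)** ([Ope26], in the form given by [KR08, Section 3].) For every $\zeta>0$ there is $R$ such that the following cases are NP-hard to distinguish.

- *Yes:* Some labelling satisfies all edges incident to a set $W'\subseteq W$, and these are at least a $1-\zeta$ fraction of all edges.
- *No:* No labelling satisfies more than a $\zeta$ fraction of the edges.

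For a function $g$ on a product space, the influence $\mathrm{Inf}_l(g)$ is the expected variance of $g$ in coordinate $l$ when all other coordinates are fixed.

**(M)** ([Mos10, Theorem 1.14 and Lemma 2.9].) Let $\Omega$ be finite. Let $\bar\nu$ be a distribution on $\Omega^m$ whose support is connected under changes of a single entry. For every $\delta>0$ there are $\tau,\beta>0$ such that the following holds for all $R$. If $g_1,\dots,g_m:\Omega^R\to[0,1]$ have means at least $\delta$ and all influences at most $\tau$ under the respective marginals, then $\mathbb E\prod_ig_i(\omega^i)\ge\beta$ for $(\omega^1,\dots,\omega^m)\sim\bar\nu^R$.

**Lemma 3** *Let $Q$ and $L$ be those of $\Sigma_0$. There is a constant $K$ such that, by (UG), it is NP-hard to distinguish*
$$\mathrm{opt}(\Sigma)\le L+\varepsilon\quad\text{from}\quad\mathrm{val}(\Sigma)\ge(m-\varepsilon)L-\varepsilon$$
*for systems $\Sigma$ on $[Q]$ with load at most $K$ and with all probabilities at least inverse polynomial.*

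Proof: We keep the notation of Lemma 2. Let $\Omega=\mathbb Z_h\cup\{*\}$. For $b\in A$ and $\omega\in\mathbb Z_h$, let $D_b(\omega)$ consist of the $L$ marks of $b$ whose index is congruent to $\omega$. Put $D_b(*)=[Q]$.

Consider a request $\rho=(a,J)$ of $\Sigma_0$. The residues $\omega$ for which $D_{a_i}(\omega)$ meets $J$ form a cyclic interval of length $\min\{h,n_{a_i}(J)\}$. By (1), these intervals can be shifted to cover $\mathbb Z_h$. Thus there are $s_1,\dots,s_m$ such that
$$\text{for every }\omega\in\mathbb Z_h,\text{ some }D_{a_i}(\omega+s_i)\text{ meets }J.\tag{3}$$

To *erase* a string means to replace each entry independently by $*$ with probability $\eta=\varepsilon/(3Q)$. Let $\nu_\rho$ be the distribution obtained by erasing $(\omega+s_1,\dots,\omega+s_m)$ for uniform $\omega$. Its support is connected through $(*,\dots,*)$. All its marginals equal one distribution $\nu$, which does not depend on $\rho$. Let $\nu'$ be $\nu$ after a second erasure. Take $\tau,\beta$ from (M), valid for all $\nu_\rho$, with $\delta=\varepsilon/(2Q2^Q)$.

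*Construction.* Given a unique game, choose vertices of $U$ and of $W$ with probability proportional to their degree. The ground set of $\Sigma$ is $A\times W\times\Omega^R$. It carries the product distribution $\mu'$, whose last factor is $(\nu')^R$. Consider the following experiment.

1. Choose one of the $n_0$ requests $\rho=(a,J)$ of $\Sigma_0$ uniformly.
2. Choose $u\in U$ and independent uniform edges $f_i=(u,w_i)$ at $u$, for $i\in[m]$.
3. Draw $(\omega^1,\dots,\omega^m)\sim\nu_\rho^R$. Obtain $\xi^i$ by erasing $\omega^i\circ\pi_{f_i}^{-1}$.
4. Output $(a',J)$, where $a'_i=(a_i,w_i,\xi^i)$.

With $K_0=\lceil Qn_0/\beta\rceil$, define
$$k(a',J)=K_0\Pr[\text{output }(a',J)]\Big/\prod_i\mu'(a'_i).$$
Then $\mathrm{pen}(S)$ is $K_0$ times the probability that $S$ misses the output. For every $\rho$, the pair $(w_i,\xi^i)$ is distributed as under $\mu'$. Hence the load is at most $K=K_0/\min\mu$. For fixed $R$ the construction takes polynomial time.

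*Yes case.* Put $S_i(b,w,\xi)=D_b(\xi_{\Lambda(w)})$ for $w\in W'$, and $S_i(b,w,\xi)=[Q]$ otherwise. Applying (3) in coordinate $\Lambda(u)$ shows that $S$ is feasible. Its cost is at most $L+(2\eta+\zeta)Q\le L+\varepsilon$, provided that $\zeta\le\eta$.

*No case.* Let $S$ be any plan. For $i\in[m]$, $b\in A$ and $X\subseteq[Q]$, define on $(\Omega^R,\nu^R)$
$$g_w^{i,b,X}(\omega)=\Pr[S_i(b,w,\text{erased }\omega)=X],\qquad g_u^{i,b,X}(\omega)=\mathbb E_{f=(u,w)}\,g_w^{i,b,X}(\omega\circ\pi_f^{-1}).$$
Call $u$ *influential* if one of its functions has an influence greater than $\tau$.

Claim: For small $\zeta$, a random $u$ is influential with probability at most $\varepsilon/(2Q)$.

In one coordinate, averaging over the erasure maps $g\in L^2(\nu')$ to $(1-\eta)g+\eta g(*)\in L^2(\nu)$. This preserves the mean, and the new variance is
$$(1-\eta)^2\mathrm{Var}_\nu\, g\le(1-\eta)\mathrm{Var}_{\nu'}\,g.$$
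In the orthogonal (Efron–Stein) decomposition, the squared norm of each part of degree $d$ is therefore multiplied by at most $(1-\eta)^d$. Hence
$$\sum_l\mathrm{Inf}_l(g_w^{i,b,X})\le\max_d d(1-\eta)^d\le1/\eta.$$
So at most $n_1=2m|A|2^Q/(\eta\tau)$ coordinates have influence at least $\tau/2$ on some function of $w$. Label $w$ by a random one of these, if there is one.

Label each influential $u$ by a coordinate $l$ of influence greater than $\tau$, and label all remaining vertices arbitrarily. Influences are convex and at most one. Therefore, for at least a $\tau/2$ fraction of the edges $f=(u,w)$, the coordinate $\pi_f(l)$ is among those listed for $w$. This gives $\Pr[u\text{ influential}]\cdot\tau/(2n_1)\le\zeta$. Since $\tau$ and $n_1$ do not depend on $\zeta$, the claim follows.

We now write $\mathrm{cost}(S)=\mathbb E_uc_u$, where
$$c_u=\frac1m\sum_i\mathbb E_b\sum_X|X|\;\mathbb E\,g_u^{i,b,X}.$$
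Suppose that $u$ is not influential. Let $S_i^u(b)$ be a smallest set $X$ with $\mathbb E\,g_u^{i,b,X}\ge\delta$. Such a set exists, since these $2^Q$ means sum to one. Then $S^u$ is a plan for $\Sigma_0$, and
$$c_u\ge\mathrm{cost}(S^u)-Q2^Q\delta=\mathrm{cost}(S^u)-\varepsilon/2.$$

If $S^u$ is feasible, this is at least $\mathrm{opt}(\Sigma_0)-\varepsilon/2$. Otherwise $S^u$ misses a request $\rho=(a,J)$. Conditional on $u$ and $\rho$, the plan $S$ then misses the output with probability at least
$$\mathbb E\prod_ig_u^{i,a_i,S_i^u(a_i)}(\omega^i)\ge\beta,$$
by (M). So the penalty conditional on $u$ is at least $K_0\beta/n_0\ge Q\ge\mathrm{opt}(\Sigma_0)$.

Averaging over $u$ and using the claim yields $\mathrm{cost}(S)+\mathrm{pen}(S)\ge\mathrm{opt}(\Sigma_0)-\varepsilon$.

QED

## 5 Aligning the requests

A system may combine its copies of $[Q]$ in an arbitrary pattern, while a thin convex set can only combine copies lying along a line. We now pass to a special pattern which can be realized by lines. For $z\in Z^m$, let $z_{-i}$ be $z$ without its $i$-th entry.

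**Definition 4** *A* grid system *$\Gamma$ consists of a finite set $Z$ and a set of requests $(z,J)\in Z^m\times\mathcal J$. A plan chooses a set $S_i(y)\subseteq[Q]$ for every $i\in[m]$ and $y\in Z^{[m]\setminus\{i\}}$. It is feasible if, for every request $(z,J)$, some $S_i(z_{-i})$ meets $J$. Its cost is the average size of the sets $S_i(y)$.*

We define $\mathrm{opt}(\Gamma)$ and $\mathrm{lp}(\Gamma)$ as before. The next proof uses the generalized inner product of [BNS92]. The use of polynomial approximation is borrowed from the transference arguments of [GT08, Gow10].

**Lemma 4** *Fix $Q$ and $K\ge1$. From a system $\Sigma$ on $[Q]$ with load at most $K$ one can construct, in time polynomial in its size and in $1/\min\mu$, a grid system $\Gamma$ with*
$$\mathrm{val}(\Sigma)-\varepsilon\le\mathrm{opt}(\Gamma)\le\mathrm{opt}(\Sigma)+\varepsilon,\qquad\mathrm{lp}(\Gamma)\le\mathrm{lp}(\Sigma)+\varepsilon.$$
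*Such grid systems also exist with $|Z|$ arbitrarily large.*

Proof: Let $\theta>0$ be a small constant. Let $q$ be a prime exceeding $1/(\theta\min\mu)$, $m^2$, and a constant specified below.

*Step 1: Uniform weights.* Choose a map $\mathbb F_q\to A$ whose fibre over each $b$ has size within one of $q\mu(b)$. Pulling back $k$ gives a system $\Sigma'$ on $\mathbb F_q$ with the uniform distribution. For small $\theta$ its load is at most $2K$. Its values $\mathrm{opt}$ and $\mathrm{lp}$ exceed those of $\Sigma$ by a factor of at most $1+\theta$.

Conversely, a plan for $\Sigma'$ gives a random plan for $\Sigma$, by choosing an independent uniform element of the fibre for each pair $(i,b)$. Taking expectations shows $\mathrm{val}(\Sigma')\ge(1-\theta)^m\mathrm{val}(\Sigma)$. From now on, $k$ refers to $\Sigma'$.

*Step 2: The grid system.* Let $Z=\mathbb F_q^m\times\mathbb F_q^D$, where the constant $D$ is chosen below. Write $z_j=(s_j,u_j)$ and put
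$$\lambda_i(z_{-i})=\sum_{j\ne i}s_{j,i}+\sum_{t=1}^D\prod_{j\ne i}u_{j,t}\in\mathbb F_q.$$
The pair $(z,J)$ is a request of $\Gamma$ if $((\lambda_i(z_{-i}))_i,J)$ is a request of $\Sigma'$. Each $\lambda_i$ is uniformly distributed. Composing plans with the maps $\lambda_i$ therefore gives $\mathrm{opt}(\Gamma)\le\mathrm{opt}(\Sigma')$ and $\mathrm{lp}(\Gamma)\le\mathrm{lp}(\Sigma')$.

For the lower bound we need two properties. Call a function of $z_{-i}$ *simple* if it is a product $\prod_{j\ne i}g_j$, where $g_j$ takes values in $[0,1]$ and does not depend on $z_j$. Products of simple functions are simple.

(P1) For fixed $z_{-i}$ and uniform $z_i$, the tuple $(\lambda_j(z_{-j}))_{j\ne i}$ is uniform.

(P2) For simple $g$ and $c\in\mathbb F_q$, we have $\big|\mathbb E\,[g\cdot(q\mathbf 1[\lambda_i=c]-1)]\big|\le q^{1-D/2^m}$.

Property (P1) holds because $s_{i,j}$ occurs in $\lambda_j$ as a summand and occurs nowhere else.

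For (P2), write $q\mathbf 1[\lambda_i=c]-1$ as the sum of $\chi(\lambda_i-c)$ over the nontrivial additive characters $\chi$. Fix the vectors $s_j$. Applying the Cauchy–Schwarz inequality once for each $j\ne i$ removes the factors $g_j$ and gives
$$\big|\mathbb E_u\,g\,\chi(\lambda_i)\big|^{2^{m-1}}\le\mathbb E_{u,u'}\,\chi\Big(\sum_t\prod_{j\ne i}(u_{j,t}-u'_{j,t})\Big).$$
The right side is the $D$-th power of the probability that a product of $m-2$ independent uniform field elements vanishes. It is thus at most $(m/q)^D\le q^{-D/2}$. Summing over $\chi$ proves (P2).

*Step 3: Replacing the $\lambda_i$ one at a time.* Let $z\in Z^m$ and $b\in\mathbb F_q^m$ be independent and uniform. Consider families of sets $S_j(z_{-j},c)\subseteq[Q]$ which also depend on an argument $c\in\mathbb F_q$. For $0\le i\le m$, let $\Phi_i$ be the minimum, over all such families, of
$$\mathbb E\Big[\frac1m\sum_j|S_j(z_{-j},a_j)|+\sum_Jk(a,J)\prod_j\mathbf 1[S_j(z_{-j},a_j)\cap J=\emptyset]\Big].\tag{4}$$
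Here $a_j=b_j$ for $j\le i$, and $a_j=\lambda_j(z_{-j})$ for $j>i$.

Feasible plans of $\Gamma$ show $\Phi_0\le\mathrm{opt}(\Gamma)$. Conditioning on $z$ shows $\Phi_m\ge\mathrm{val}(\Sigma')$.

Claim: $\Phi_i\le\Phi_{i-1}+3\theta$ for all $i\in[m]$.

Take a family attaining $\Phi_{i-1}$, and keep its sets $S_j$ for $j\ne i$. For $y=z_{-i}$ and $c\in\mathbb F_q$, put $a_i=c$, let the other $a_j$ be as in (4), and define
$$g_J(y,c)=\mathbb E_{z_i,b_1,\dots,b_{i-1}}\Big[k(a,J)\prod_{j\ne i}\mathbf 1[S_j(z_{-j},a_j)\cap J=\emptyset]\Big].$$
By (P1) and the bound on the load, the vector $g(y,c)=(g_J(y,c))_J$ lies in the box $[0,2K]^{\mathcal J}$. This box does not depend on $q$.

Next, expand $g_J(\cdot,c)$ over the values of $z_i$ and of $(a_j)_{j\ne i}$, inserting the factor $\mathbf 1[\lambda_j(z_{-j})=a_j]$ for each $j>i$. This writes $g_J(\cdot,c)$ as a nonnegative combination of simple functions. The sum of the coefficients is at most
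$$\sum_{a:\,a_i=c}k(a,J)\le2Kq^{m-1}.\tag{5}$$

The best choice of $S_i(y,c)$ contributes $\Psi(g(y,c))$ to (4), where
$$\Psi(g)=\min_{X\subseteq[Q]}\Big(\frac{|X|}m+\sum_{J:\,J\cap X=\emptyset}g_J\Big).$$
The terms $|S_j|$ with $j\ne i$ are the same at stages $i-1$ and $i$. Hence
$$\Phi_i-\Phi_{i-1}\le\mathbb E\,\Psi(g(y,b_i))-\mathbb E\,\Psi(g(y,\lambda_i(y))).$$

Since $\Psi$ is continuous, some polynomial $P$ approximates it within $\theta$ on the box. The degree $d$ of $P$ and the sum $C$ of the absolute values of its coefficients depend only on $m,Q,K,\theta$. By (5), $P(g(\cdot,c))$ is a combination of simple functions whose coefficients have absolute sum at most $C(2Kq^{m-1})^d$. Now (P2) gives
$$\begin{aligned}\big|\mathbb E\,P(g(y,\lambda_i(y)))-\mathbb E\,P(g(y,b_i))\big|&=\big|\mathbb E_c\mathbb E_y\,P(g(y,c))\,(q\mathbf 1[\lambda_i(y)=c]-1)\big|\\&\le C(2Kq^{m-1})^d\,q^{1-D/2^m}.\end{aligned}$$
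For $D=2^m(md+2)$ and $q\ge C(2K)^d/\theta$ this is at most $\theta$, which proves the claim.

Altogether, $\mathrm{opt}(\Gamma)\ge(1-\theta)^m\mathrm{val}(\Sigma)-3m\theta$. All values are at most $Q$, so a small constant $\theta$ gives the stated inequalities. Finally, $|Z|^m=q^{m(m+D)}$ is polynomial in $q$.

QED

## 6 Lower bounds on a given network

The affine functions used below are familiar from the deduction of Szemerédi's theorem from hypergraph removal [FR02].

**Lemma 5** *Fix a gauge $\gamma$ and an integer $Q$, and let $m=\sigma$. From a grid system $\Gamma$ on $[Q]$ with $|Z|=n$ one can construct in polynomial time an instance of (CSLP) on $T$, with $r=1$ and gauges in $\mathcal G(\gamma)$, such that*
$$\mathrm{opt}=mn^{m-1}\mathrm{opt}(\Gamma),\qquad\mathrm{lp}=mn^{m-1}\mathrm{lp}(\Gamma).$$

Proof: Choose a rational line which contains no node and crosses edges $e_1,\dots,e_m$. Invertible rational affine maps preserve both the problem and the class $\mathcal G(\gamma)$. So we may use coordinates $(x,t)$ in which this line is $t=0$ and crosses $e_i$ at $(x_i,0)$, where $x_1,\dots,x_m$ are distinct positive integers. Let $X$ be an integer with $|x|\le X$ on $T$.

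*The lines.* Identify $Z$ with $\{0,\dots,n-1\}$. Put $M=2Xn+Q+2$ and
$$H_z(x)=\sum_{j=1}^mz_jM^j(x-x_j).$$
The value $H_z(x_i)$ is a multiple of $M$ and depends only on $z_{-i}$. It also determines $z_{-i}$, because in a difference of two such values every coefficient of a power $M^j$ has absolute value less than $M$. In the same way, $H_z(0)$ is a multiple of $M$ which determines $z$.

*The covering sets.* For $J=\{j_1,\dots,j_2\}$ define
$$W_{z,J}(\alpha)=\{(x,t):|x|\le X,\ j_1-\alpha\le t-H_z(x)\le j_2+\alpha\}.$$
Scale and translate the unit ball of $\gamma$ vertically, by rational numbers, so that its chord on $x=0$ has endpoints in $(j_1-\frac14,j_1-\frac15)$ and $(j_2+\frac15,j_2+\frac14)$. The upper and lower boundary functions are continuous at $x=0$. After a large horizontal stretch they therefore stay in these open intervals for all $|x|\le X$. These choices depend only on $\gamma$, $X$ and $J$.

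Applying $(x,t)\mapsto(x,t+H_z(x))$ now gives a rational affine image $C_{z,J}$ of the unit ball with
$$W_{z,J}(\tfrac15)\subseteq C_{z,J}\cap\{|x|\le X\}\subseteq W_{z,J}(\tfrac14).\tag{6}$$
For each request $(z,J)$ we take $C_{z,J}$ as a covering set, with the image of the origin as its demand point. The demand points are distinct if we use different vertical translations for different $J$.

*The network.* All sets $W_{z,J}(\frac14)$ lie in a window $|t|\le t_0$, with $t_0$ polynomial in $n$. The slopes of the $H_z$ are also polynomial in $n$. We change the coordinates of the network once more, stretching it vertically by a sufficiently large polynomial factor. Then only $e_1,\dots,e_m$ meet the window, and they cross it completely. Moreover, their points in the window satisfy
$$|H_z(x)-H_z(x_i)|\le\tfrac1{10}\qquad\text{for }(x,t)\in e_i\text{ and all }z.\tag{7}$$

For $j\in[Q]$, call the point of $e_i$ at height $H_z(x_i)+j$ the *slot* $(i,z_{-i},j)$. All slots are distinct. By (6) and (7), $C_{z,J}$ contains the slots $(i,z_{-i},j)$ with $j\in J$. Furthermore, every point of $C_{z,J}\cap e_i$ has height strictly between $H_z(x_i)+j_1-\frac12$ and $H_z(x_i)+j_2+\frac12$.

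Thus $C_{z,J}$ contains no other slots. Any point of $T$ which covers some demand point can be moved to a slot by rounding its height, without losing coverage. So integral and fractional covers may be restricted to slots, where they are exactly the feasible plans of $\Gamma$.

QED

**Theorem 1** *For every network $T$, every gauge $\gamma$ and every $\varepsilon\in(0,1)$, the following holds for the unweighted (CSLP) on $T$ with gauges in $\mathcal G(\gamma)$.*

1. *There are instances with $\mathrm{opt}\ge(\sigma-\varepsilon)\,\mathrm{lp}$ and with $\mathrm{opt}$ arbitrarily large.*
2. *By (UG), it is NP-hard to approximate $\mathrm{opt}$ within $\sigma-\varepsilon$.*

Proof: Use the preceding sections with $m=\sigma$ and a small error $\varepsilon'$. Applying Lemmas 4 and 5 to $\Sigma_0$ gives instances with
$$\frac{\mathrm{lp}}{mn^{m-1}}\le L+\varepsilon',\qquad\frac{\mathrm{opt}}{mn^{m-1}}\ge(m-\varepsilon')L-\varepsilon',$$
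where $n$ is arbitrarily large.

Applying them to the systems of Lemma 3 gives instances in which $\mathrm{opt}/(mn^{m-1})$ is at most $L+2\varepsilon'$ in the yes case, and at least $(m-\varepsilon')L-2\varepsilon'$ in the no case.

Since $L\ge1$, both ratios are at least $(m-3\varepsilon')/(1+2\varepsilon')$, which tends to $\sigma$.

QED

For arbitrary gauges there is a second obstruction. It is essentially the bound of [BGMS12, EGR26], and we record it for the classification in the next section.

**Theorem 2** *If $\varphi\ge2$ and all polyhedral gauges are allowed, Theorem 1 holds with $\varphi$ in place of $\sigma$.*

Proof: Take $m=\varphi$ and a polygon as in Definition 1. Place the slots $(i,y,j)$ at equally spaced rational points in the relative interior of its $i$-th side lying in $T$, in lexicographic order.

For a request $(z,J)$, take on each of these sides the segment spanned by the slots $(i,z_{-i},j)$ with $j\in J$, extended at both ends by a quarter of the spacing. The convex hull of the $m$ segments has interior points and meets $T$ in these segments only. We use it as a covering set. Rounding to the nearest slot gives the equalities of Lemma 5, and the proof of Theorem 1 applies.

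QED

## 7 Matching upper bounds

The rounding in the next lemma is that of [GIK02].

**Lemma 6** *One can always find a cover with at most $\ell\cdot\mathrm{lp}$ stops in polynomial time. Moreover, let $N$ be a fixed finite set of rational points with $V\subseteq N\subseteq T$. If every covering set avoiding $N$ meets at most $\kappa$ edges, then the integrality gap and the approximation threshold are at most $\kappa$.*

Proof: Partition the candidates into $\ell$ collinear classes, and take an optimal fractional cover. Assign each demand point to a class from which it receives mass at least $1/\ell$. By convexity, the covering matrix of each class has the consecutive ones property, so it is totally unimodular. Hence the demand assigned to a class can be covered with at most $\ell$ times the mass of that class.

For the second statement, open all stops in $N$. Each remaining demand point receives mass at least $1/\kappa$ from the interior of one edge. The same rounding gives at most $\kappa\cdot\mathrm{lp}+|N|$ stops in total. Trying in addition all sets of at most $|N|/\varepsilon$ candidates yields the ratio $\kappa+\varepsilon$.

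QED

**Lemma 7**

1. *A convex polygon with at most $k$ corners which avoids $V$ meets at most $k\sigma/2$ edges.*
2. *If $G$ is a star, a compact convex set avoiding $V$ meets at most $\sigma$ edges.*
3. *There is a set $N$ as in Lemma 6 such that every convex set avoiding $N$ meets at most $\max\{\varphi\Delta,\ \sigma+2\Delta+1\}$ edges.*

Proof: For part 1, move the sides slightly outwards, so that the polygon still avoids $V$ and the lines of its sides contain no node. Every edge which met the polygon now crosses its boundary twice, and each side carries at most $\sigma$ crossings.

For part 2, separate the set strictly from the centre by a line containing no node. This line crosses all edges met by the set.

For part 3, let $N_n\supseteq V$ be a finite rational set cutting the edges into pieces of length at most $1/n$. Suppose that no $N_n$ works. After passing to a subsequence, there are an edge set $F$ exceeding the bound and points $x_n^e\in e$, for $e\in F$, such that $C_n=\mathrm{conv}\{x_n^e:e\in F\}$ avoids $N_n$ and $x_n^e\to x^e$. Let $C=\mathrm{conv}\{x^e:e\in F\}$. At most $\Delta$ edges share the same limit point.

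Case 1: $C$ has an interior point $o$. The interior of $C$ avoids $T$. Otherwise a fixed piece of an edge would lie in $C_n$ for all large $n$, and $C_n$ would meet $N_n$.

Choose a convex polygon $C_n^+$ which avoids $N_n$ and contains $C_n$ in its interior. The edges meeting its interior form pairwise disjoint chords of length at most $1/n$. These cut $C_n^+$ into convex polygons whose interiors avoid $T$. Consider the one containing $o$.

The first point $y_n^e$ of $T$ on the segment from $o$ to $x_n^e$ lies on a chord which is a side of this polygon. Since $[o,x^e)$ avoids $T$, we have $y_n^e\to x^e$. For large $n$, distinct limit points therefore give distinct sides. Hence there are at most $\varphi$ limit points, and $|F|\le\varphi\Delta$.

Case 2: $C$ is a point or a segment. For a point, $|F|\le\Delta$. Otherwise let $C=[x^{e'},x^{e''}]$. At most $2\Delta$ edges have an endpoint of $C$ as their limit point. At most one edge of $F$ lies on the line of $C$, since two such edges would force a node into $C_n$.

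Let $e$ be any other edge of $F$. For large $n$, its supporting line crosses $[x_n^{e'},x_n^{e''}]$ transversally at some point $y_n$. The segment $[x_n^e,y_n]\subseteq C_n$ contains no node, so $y_n$ is interior to $e$. Thus one line crosses all these edges in their interiors, and a small shift makes it avoid $V$. It follows that $|F|\le\sigma+2\Delta+1$.

Both cases contradict the choice of $F$.

QED

**Theorem 3** *For the unweighted (CSLP) on a fixed network, the integrality gap satisfies the following bounds. By (UG), so does the approximation threshold unless P = NP.*

| Network | Gauges | Lower bound | Upper bound |
|---|---|---|---|
| $\sigma=\ell$, or a star | $\mathcal G(\gamma)$ for any $\gamma$, or all gauges | $\sigma$ | $\sigma$ |
| arbitrary | $\mathcal G(\gamma)$, with $\gamma$ polyhedral with $k$ corners | $\sigma$ | $k\sigma/2$ |
| arbitrary | all gauges | $\max\{\sigma,\varphi\}$ | $\min\{\ell,\max\{\varphi\Delta,\sigma+2\Delta+1\}\}$ |

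Proof: Combine Theorems 1 and 2 with Lemmas 6 and 7.

QED

In the street grid of the introduction, a slightly perturbed diagonal crosses all tracks, so $\sigma=\ell=a+b$. For networks of bounded degree, the last row gives the order $\Theta(\sigma+\varphi)$. If the faces also admit only bounded $\varphi$, it gives $\sigma+O(1)$.

The class of gauges can matter a great deal. On a ring line forming a convex $n$-gon, the best factor is exactly $n$ for arbitrary gauges. For linear images of the rectangular norm it lies between $2$ and $4$.

## 8 Demand regions and further research

Demand regions are proposed as an extension in [SHLW02, Section 7]. For one simple kind of region our bounds coincide on all networks. A *strip* is the closed region between two parallel lines. Say that a stop covers a strip if their Euclidean distance is at most $r$, where the common radius $r$ is part of the input.

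**Theorem 4** *On every network, covering strips with the least number of stops has integrality gap exactly $\sigma$. By (UG), its approximation threshold is also $\sigma$ unless P = NP.*

Proof: The covering sets are again strips. If such a set avoids $V$, every edge meeting it crosses its middle line. So Lemma 6 applies with $N=V$ and $\kappa=\sigma$.

For the lower bound, use the construction of Lemma 5 with the demand regions
$$j_1-\tfrac15\le t-H_z(x)\le j_2+\tfrac15.$$
For a sufficiently small $r$ of polynomial encoding length, their $r$-neighbourhoods, measured in the original coordinates, satisfy (6). The rest of the proof is unchanged.

QED

Two limitations remain. The unit balls in Theorem 1 are very elongated, and Ramsey's theorem makes the instances enormous. It would be of interest to find small examples, and to determine the best factor in terms of a bound on the elongation. Moreover, for arbitrary gauges we have not determined the exact threshold of every network. In particular, we do not know whether it can exceed $\max\{\sigma,\varphi\}$.

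## References

[BGMS12] S. Ben-David, E. Grant, W. Ma, and M. Sharpe. The approximability and integrality gap of interval stabbing and independence problems. In *Proc. CCCG*, 2012.

[BNS92] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45:204–232, 1992.

[EGR26] K. Elbassioni, R. Gajjala, and S. Ray. Tight approximation thresholds for geometric stabbing. arXiv:2607.28062, 2026.

[FR02] P. Frankl and V. Rödl. Extremal problems on set systems. *Random Structures and Algorithms*, 20:131–164, 2002.

[GIK02] D.R. Gaur, T. Ibaraki, and R. Krishnamurti. Constant ratio approximation algorithms for the rectangle stabbing problem and the rectilinear partitioning problem. *Journal of Algorithms*, 43:138–152, 2002.

[Gow10] W.T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bulletin of the London Mathematical Society*, 42:573–606, 2010.

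[GT08] B. Green and T. Tao. The primes contain arbitrarily long arithmetic progressions. *Annals of Mathematics*, 167:481–547, 2008.

[KMTV11] A. Kumar, R. Manokaran, M. Tulsiani, and N.K. Vishnoi. On LP-based approximability for strict CSPs. In *Proc. SODA*, 2011. Earlier version: arXiv:0912.1776.

[KR08] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74:335–349, 2008.

[MMW04] M.F. Mammana, S. Mecke, and D. Wagner. The station location problem on two intersecting lines. *Electronic Notes in Theoretical Computer Science*, 92:52–64, 2004.

[Mos10] E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19:1713–1756, 2010. arXiv:math/0703683.

[MR10] N.H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete and Computational Geometry*, 44:883–895, 2010.

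[MSW05] S. Mecke, A. Schöbel, and D. Wagner. Station location – complexity and approximation. In *Proc. ATMOS*, 2005.

[Ope26] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[RS04] N. Ruf and A. Schöbel. Set covering with almost consecutive ones property. *Discrete Optimization*, 1:215–228, 2004.

[SHLW02] A. Schöbel, H.W. Hamacher, A. Liebers, and D. Wagner. The continuous stop location problem in public transportation networks. Report in Wirtschaftsmathematik 81, Universität Kaiserslautern, 2002.
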